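# Length-Generalizable Chains of Thought Can Undo Their Own Errors (At Constant Cost per Error)

Claude

*Autonomous unpublished manuscript*

## Abstract

Signpost tokens and value-change logs yield a Chain-of-Thought (CoT) that simulates any Turing machine in linear length and lies in C\*-RASP, a language with length generalization guarantees for Transformers (Kraus et al., 2026). Such a log is read by summing over its entire history, so one wrong token can corrupt it permanently. We ask whether a C\*-RASP CoT can recover from wrong tokens. If an error may replace a signpost by an arbitrary one, then at any positive error rate, CoTs of polynomial length decide only languages in $\mathrm{TC}^0$. However, if errors respect a simple format that a decoding mask can enforce, each error costs only a constant number of tokens. For every Turing machine we give one program, for all input lengths, that never predicts a wrong answer and predicts the right one within $O(T+n+e)$ tokens. Here $T$ is the running time, $n$ is the input length, and $e$ is the number of adversarial errors. With randomly placed errors at any rate below $1/2$, the expected length is $O(T+n)$, and no rate above $1/2$ can be tolerated in this format outside $\mathrm{TC}^0$. The construction implements backtracking by counting alone, without last-occurrence retrieval.

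## 1 Introduction

Transformers with Chain of Thought (CoT) can simulate Turing machines (TMs) (Pérez et al., 2021; Merrill & Sabharwal, 2024). Kraus et al. (2026) showed how to reconcile this with length generalization. They name tape cells by *signpost tokens* from a growing alphabet and log each write as a *value change*. A cell is then read by balancing the changes into and out of each symbol. The resulting CoT has linear length and is expressible in C\*-RASP (Sarrof et al., 2026).

This guarantee concerns traces in which every token is correct. Long sampled traces contain errors, and the error analysis of Kraus et al. finds both miscopied tokens and wrong state updates. A value-change log is particularly exposed, because a wrong entry is never overwritten and enters every later read of its cell. **Can a CoT that reads its memory by counting recover from its own errors?**

The obvious remedies fail. A fixed program can repeat each token a fixed number of times, but a long trace contains longer bursts of errors. It can compare a token with what it would have predicted, but that prediction depends on which earlier tokens were discarded, and a program of fixed depth cannot express this recursion directly. It can emit a backspace token $\lhd$, but it must then find the last surviving token. On words made of the blocks $aa$, $bb$ and $a\lhd$, this is the FlipFlop problem, which is outside C\*-RASP (Sarrof et al., 2026, Theorem 3.5). Value changes were introduced to avoid exactly this kind of retrieval.

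Our **first key result** is that recovery is impossible without a restriction on errors. If a signpost can be replaced by any other, then at every positive error rate, CoTs of polynomial length fall back to $\mathrm{TC}^0$. We therefore restrict traces to a format in which each signpost stays close to its predecessor. Within this format, an adversary may write anything.

In our **second key result**, we prove that under this restriction any TM can be simulated with **$O(T+n+e)$ tokens in the presence of $e$ errors, and with no possibility of a wrong answer**. The program knows neither $T$ nor $e$, the input is not encoded, and nothing is removed from the context. Randomly placed errors are tolerated, with linear expected length, up to a sharp threshold.

The construction separates deciding what to do from working out its effect. Decisions, including wrong decisions and retractions, go into an immutable *journal* in which every sequence of entries has a meaning. The program works out that meaning by *replaying* the journal. Replay also suffers errors. But each entry can be replayed only at one address, so the damage lies along a known path and can be removed in time proportional to the number of errors.

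## 2 Background

### 2.1 Related Work

**Turing completeness and length generalization.** Huang et al. (2025) linked length generalization to the language C-RASP of Yang & Chiang (2024). Jiang et al. (2026) obtained a length-generalizable simulation of counter machines using a custom relative positional encoding. Kraus et al. (2026), the closest work to ours, obtained one of TMs using signposts. Brösamle & Eckstein (2026) simulate TMs with low-precision softmax attention. These constructions analyze error-free traces. We know of no earlier result on error recovery in C-RASP or C\*-RASP.

**Backtracking in language models.** Cundy & Ermon (2024) train models with a backspace action. Yu et al. (2025) analyze self-verification with trace-back, and Rohatgi et al. (2025) analyze a backtracking sampler guided by an imperfect verifier. In these works, a mechanism outside the model removes the rejected steps. Our program must verify and retract steps itself, with all rejected tokens still present.

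**Reliable computation.** Computing with faulty components goes back to von Neumann (1956). Çapuni & Gács (2021) construct a one-tape TM that tolerates a small constant rate of wrong actions, and our error model is the CoT analogue of theirs. Stepping back when an error is detected, and measuring progress by distance in a tree, is an idea from interactive coding and noisy search (Schulman, 1992; Feige et al., 1994). Logging undo actions and replaying the whole log is familiar from database recovery (Mohan et al., 1992). Our contribution is to realize these ideas in C\*-RASP, at constant cost per error, when the recovery steps are themselves faulty.

### 2.2 Theoretical Framework: C\*-RASP with CoT

We use the model of Kraus et al. (2026). Tokens are either symbols from a finite alphabet or signposts $c_1,c_2,\dots$. A nonempty input $w\in\Sigma^n$ is presented as the prompt $w_1c_1\cdots w_nc_n$.

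A program is a finite list of Boolean and integer operations. Each is evaluated at every position $i$ and refers only to earlier operations in the list. Besides tests for finite symbols, Boolean connectives, constants, sums, differences, comparisons and conditionals, there are three ways to count a Boolean operation $\varphi$:

- A *global count* is the number of $j\le i$ with $\varphi(j)$.
- A *local count* is the value of $\varphi(i-\alpha)$, for a constant $\alpha\ge0$.
- A *match count* is the number of $j\le i$ with $\varphi(j)\wedge\chi(i,j)$.

Here $\chi$ is a conjunction of conditions "the tokens at $j-\alpha$ and $i-\alpha'$ are signposts, and the first index is the second plus $d$", with constants $\alpha,\alpha'\ge0$ and $d\in\mathbb Z$. This is the form of matching used in the TM simulation of Kraus et al. Matches between finite symbols reduce to these operations by case distinction.

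Boolean operations select one output clause at each position. A clause predicts either a finite symbol, or the signpost a fixed number of places before the position being generated, with its index changed by $-1$, $0$ or $1$. Throughout, $\mathrm{TC}^0$ is the nonuniform class.

## 3 Theoretical Results

### 3.1 Formalizing CoT with Errors

The finite symbols of a trace are called *commands*. They are disjoint from $\Sigma$ and include the two *verdicts* YES and NO. An *error* is a trace position whose token differs from the program's prediction on the actual preceding tokens. The program's *answer* is the first verdict that it predicts. A verdict token inserted by an error is thus not an answer.

**Definition 3.1 (Errors at rate $\varepsilon$).** Each trace position is marked independently with probability $\varepsilon$. At an unmarked position, the prediction is emitted. At a marked position, an adversary who knows the input, the past and the prediction chooses a permitted token. A program *decides $\mathcal L$ at rate $\varepsilon$* if there is a polynomial $t$ such that, for every input of length $n$ and every adversary, it answers correctly within $t(n)$ tokens with probability at least $2/3$.

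**Definition 3.2 (Well-formed traces).** A trace of format $(m,R,\Delta)$ is a sequence of *rounds*, each consisting of $m$ signposts followed by $R$ commands. The index of the $j$-th signpost in round $i$ is the position $h_j(i)$ of *head* $j$, and $h_j(0)=n$. The trace is *well-formed* if always
$$|h_j(i)-h_j(i-1)|\le\Delta .$$
A *round program* is a program that, after every well-formed prefix, predicts a token of the required type and moves a head by at most one.

The main case is $\Delta=1$. A round program is then any program that respects the format, and an error may be any token that respects it. So the adversary can write whatever the program can, and the format offers no protected channel. A decoding mask can enforce the format by inspecting the last $m+R$ tokens.

### 3.2 Limited Recovery When Signposts Can Be Displaced

**Theorem 3.3.** Suppose that a C\*-RASP CoT program $S$ decides $\mathcal L$ at rate $\varepsilon$. Then $\mathcal L\in\mathrm{TC}^0$ in each of the following cases.

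- **(a)** $\varepsilon>0$, and errors may replace a signpost by any signpost of the prompt.
- **(b)** $S$ is a round program, all well-formed errors are permitted, and $\varepsilon>1/(1+\Delta)$.

In both cases the adversary keeps all generated signposts within $O(\log n)$ of $c_n$. The trace then depends on only $O(\log n)$ bits about the prompt, and the lookup-table argument of Kraus et al. applies. The proof is in Appendix A.1.

### 3.3 Turing Completeness at Constant Cost per Error

**Theorem 3.4.** Let $\mathcal T$ be a deterministic multi-tape TM and let $\Delta\ge1$. There are constants $m$ and $C$ such that, for each $R\ge1$, some C\*-RASP round program of format $(m,R,\Delta)$ has the following properties on every input $w$ of length $n$.

1. *(No wrong answers.)* If it predicts YES after any well-formed prefix, then $\mathcal T$ accepts $w$. If it predicts NO, then $\mathcal T$ rejects $w$.
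2. *(Constant cost per error.)* If $\mathcal T$ halts in $T$ steps, then a well-formed trace with $e$ errors, along which no verdict has been predicted, has at most $C(T+n+e)$ complete rounds.
3. *(Random errors.)* Let $\varepsilon<1/(1+\Delta)$, and let $R$ be large enough in terms of $\mathcal T$, $\Delta$ and $\varepsilon$. If $\mathcal T$ halts in $T$ steps, then under well-formed errors at rate $\varepsilon$, against every adversary, the answer comes after $O(T+n)$ tokens in expectation.

Part 2 places no condition on where the errors fall. For a small enough constant fraction, the adversary may corrupt that fraction of a trace of length $O(T+n)$, even in a single burst. Also, after an arbitrary well-formed prefix of length $\ell$, the program needs only $O(T+n+\ell)$ error-free tokens to answer.

**The construction.** The program keeps a stack of TM instructions, described by a journal with four kinds of entries. $\mathrm{VOTE}_\theta$ casts a vote for instruction $\theta$ in the first free row of the stack. UP commits the instruction with the most votes in that row, DOWN releases the top row, and LOOK does nothing.

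A DOWN entry does not say what it retracts, so it cannot say so falsely. The price is that the program must work this out. It first replays the journal against a table of votes to learn which instruction each entry pushes or pops. It then replays the journal against each tape, where a pop cancels exactly the value change of its push.

Replay steps can be skipped, repeated or reversed by errors. The program therefore keeps the net number of times each entry has been replayed. It records a result for entry $s$ only when these numbers are $1$ up to $s$ and $0$ afterwards. A recorded result is then correct forever. Recording never feeds back into the table being replayed, which keeps the depth of the program fixed. The full proof is in Appendices A.2–A.5.

**Corollary 3.5 (The tolerable rate).** For $\Delta=1$, every language in $\mathrm P$ is decided by a round program at each rate $\varepsilon<1/2$. No language outside $\mathrm{TC}^0$ is decided by a round program at any rate $\varepsilon>1/2$.

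This follows from Theorem 3.4, Markov's inequality and Theorem 3.3(b). For example, the $S_5$ word problem has a CoT of expected length $O(n)$ even if an adversary controls a random 49% of the tokens.

**Length generalization.** Kraus et al. derive the learnability of their CoT from its being a C\*-RASP program, through the idealized learning model of Sarrof et al. (2026, Theorem 3.2). Our program uses the same operations and output clauses and inherits that guarantee on the same terms. The training data must now include the well-formed prefixes that contain errors, each labeled with the program's prediction.

## 4 Discussion

**Comparison to prior constructions.** With $e=0$, Theorem 3.4 gives the linear bound of Kraus et al. for decision problems, with a larger constant. Their construction can be led to a wrong answer by one wrong token. The machine of Çapuni & Gács (2021) needs an encoded input and a small error rate, takes time $T(\log T)^{O(\log\log T)}$, and may answer wrongly with probability $O(\varepsilon)$. We avoid these costs by using what a CoT has and their machine lacks: several heads, an immutable context and exact counts. Our theorem does not improve theirs for one-tape machines.

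**Relevance for practical CoT reasoning.** The two theorems suggest constraining the signposts during decoding and letting the model repair everything else. They assume that the forward pass is exact and that only the emitted tokens are faulty. If a user sees only emitted tokens, the program can repeat its answer in all later command slots, and a majority over a long final stretch recovers it. We have run no experiments, and we make no claim that gradient descent finds our program.

**Open questions.** We do not settle the critical rate $\varepsilon=1/(1+\Delta)$. It is also open whether an output clause that retrieves signposts by content would allow constant cost per error without a mask.

## 5 Conclusion

Reading memory by counting does not prevent a CoT from correcting itself. Arbitrary signpost errors remove the advantage of a growing alphabet over $\mathrm{TC}^0$. When errors respect a local format, however, one C\*-RASP program simulates a given TM on all input lengths, never predicts a wrong answer, and pays a constant number of tokens for each error.

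## A Appendix

We write $[\cdot]$ for the indicator of a condition and $\langle x\rangle$ for the unit vector of a symbol or instruction $x$.

### A.1 Limitations of CoTs with Displaced Signposts

*Proof of Theorem 3.3.* Let $t(n)$ be the polynomial length bound, and let $r\ge1$ bound all offsets and index shifts in $S$. In each case we give an adversary and an event $\mathcal E$ of probability at least $9/10$ that depends only on the marks. On $\mathcal E$, for every input of length $n$, all signposts among the first $t(n)$ trace tokens have index within $b=O(\log n)$ of $n$.

**Confinement in case (a).** The adversary replaces each marked signpost by $c_n$ and leaves commands alone. Consider the largest distance from $n$ of a signpost index among the last $r$ tokens, taken to be $0$ if there is none. It starts at most $r$, grows by at most one per token, and is $0$ after $r$ consecutive marks. A stretch of $r\ell$ positions lacks $r$ consecutive marks with probability at most $(1-\varepsilon^r)^\ell$. A union bound over all stretches gives $\mathcal E$, with $\ell=O(\log n)$ and $b=r+r\ell$.

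**Confinement in case (b).** At a marked signpost, the adversary moves the head $\Delta$ steps toward $n$, stopping at $n$. The distance $D_i$ of a head from $n$ satisfies $D_0=0$ and $D_i\le\max(0,D_{i-1}+z_i)$. Here the $z_i$ are independent, equal to $-\Delta$ at marks and to $1$ otherwise. Hence
$$D_i\le\max_{0\le l\le i}(z_{l+1}+\dots+z_i).$$
Since $\mathbb Ez_i<0$, there is $\zeta>0$ with $\mathbb E\exp(\zeta z_i)\le1$. Each of these sums therefore exceeds $b$ with probability at most $\exp(-\zeta b)$. A union bound over heads and intervals gives $\mathcal E$.

**Summarizing the prompt.** The *summary* of $w$ consists of all global counts at the end of the prompt, and the values of all Boolean operations at its last $2b+4r+1$ positions. It has $O(\log n)$ bits.

On $\mathcal E$, a match count at a trace position queries only signposts of index at least $n-b-r$. Any prompt position that it matches is thus at least $2(n-b-2r)$, and is covered by the summary. Whether that position satisfies the match predicate does not depend on the input letters. The prompt's contributions to global and local counts are also determined by the summary.

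By induction on positions and operations, two inputs of length $n$ with the same summary and the same marks therefore yield the same predictions on $\mathcal E$. With probability at least $1-\frac13-\frac13-\frac1{10}>0$, the event $\mathcal E$ holds and both answers are correct. So the summary determines membership in $\mathcal L$.

**The circuit.** On the prompt, each operation is obtained from earlier ones by counting, adding or comparing integers of size $O(n)$. There are constantly many operations, so the summary is computable in $\mathrm{TC}^0$. A lookup table on $O(\log n)$ bits has polynomial size and constant depth. ∎

### A.2 The Journal

The remaining sections prove Theorem 3.4. Sections A.2 and A.3 define the program's predictions and prove part 1. Section A.4 proves parts 2 and 3. Section A.5 expresses the predictions in C\*-RASP.

**Normal form.** We treat the state of $\mathcal T$ as the content of an extra tape whose head stays at cell $1$. Let there be $k$ tapes in all, with cells $1,2,\dots$ and initial contents $\mathrm{init}_u(y)$. All TM heads start at cell $1$. At a constant-factor cost in time, we may assume that none tries to move left of it and that the initial state is not halting.

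An *instruction* $\theta$ specifies, for each tape $u$, a symbol $\sigma^u(\theta)$ to read, a symbol $\tau^u(\theta)$ to write and a move $d^u(\theta)\in\{-1,0,1\}$. The machine is a finite set of instructions. Exactly one applies in each non-halting configuration, and none in a halting one. Let $\theta_1^*,\theta_2^*,\dots$ be the run on $w$.

**Formal execution.** Any list of instructions of $\mathcal T$ can be executed formally. The position on tape $u$ is $1$ plus the sum of the moves so far. Cell $y$ holds an integer vector, initially $\langle\mathrm{init}_u(y)\rangle$. An instruction $\theta$ executed at position $y$ adds $\langle\tau^u(\theta)\rangle-\langle\sigma^u(\theta)\rangle$ to cell $\max(1,y)$. These vectors are the value-change balances of Kraus et al.

The instruction *fails on tape $u$* if that cell did not hold $\langle\sigma^u(\theta)\rangle$ beforehand. By induction, a list has no failures if and only if it is a prefix of the run. In that case, formal execution gives the true configuration.

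**The stack.** A *journal* is any word $\lambda_1\cdots\lambda_N$ over the letters $\mathrm{VOTE}_\theta$, UP, DOWN and LOOK. Let $H_s$ be the number of UPs minus the number of DOWNs among its first $s$ entries. Define
$$A_s^0=\max\bigl(1,\ \min(H_{s-1},H_s)+1\bigr),\qquad \xi_s=\max(H_s,0)-\max(H_{s-1},0).$$
An entry $\lambda_s=\mathrm{VOTE}_\theta$ is a vote for $\theta$ in row $A_s^0$. The *leader* of a row is the instruction with the most votes there, with ties broken by a fixed order. Let $\theta_s$ be the leader of row $A^0_s$ after $s$ entries.

The *stack* after $s$ entries is the list of leaders of rows $1,\dots,H_s$. It is empty if $H_s\le0$. No row receives a vote while it is in the stack. Hence entry $s$ pushes $\theta_s$ if $\xi_s=1$, pops $\theta_s$ if $\xi_s=-1$, and otherwise leaves the stack unchanged.

**Addresses and payloads.** For each *stage* $u\in\{0,\dots,k\}$, entry $s$ has an address $A_s^u$ and a payload $p_s^u$. In stage $0$, the payload is $\langle\theta\rangle$ for $\mathrm{VOTE}_\theta$ and zero for other letters. For $u\ge1$, put
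$$Y_s^u=1+\sum_{s'\le s}\xi_{s'}d^u(\theta_{s'}),\qquad
A_s^u=\begin{cases}\max(1,Y_{s-1}^u)&\text{if }\xi_s=1,\\ \max(1,Y_s^u)&\text{otherwise,}\end{cases}$$
$$p_s^u=\xi_s\bigl(\langle\tau^u(\theta_s)\rangle-\langle\sigma^u(\theta_s)\rangle\bigr).$$
In every stage,
$$A_1^u=1\quad\text{and}\quad|A_{s+1}^u-A_s^u|\le2.\tag{1}$$
Define
$$Z_s^u=\sum_{s'\le s}[A_{s'}^u=A_s^u]\,p_{s'}^u .$$
Then $Z_s^0$ is the tally of row $A_s^0$, so it determines $\theta_s$. For $u\ge1$, a pop has the same address as its push and the opposite payload. So $\langle\mathrm{init}_u(A_s^u)\rangle+Z_s^u$ is the content of cell $A_s^u$ after formally executing the stack that remains after $s$ entries.

**Results.** For $u\ge1$, let $\gamma_s^u$ be the symbol whose unit vector is this content, or $\bot$ if there is none. Put
$$\beta_s^u=[\xi_s=1,\ \gamma_s^u\ne\tau^u(\theta_s)]-[\xi_s=-1,\ \gamma_s^u\ne\sigma^u(\theta_s)].$$
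This is $1$ when an instruction that fails on tape $u$ is pushed, $-1$ when one is popped, and $0$ otherwise. Therefore
$$\mathrm{Bad}=\sum_{u=1}^k\sum_{s=1}^N\beta_s^u$$
is the number of failures in the current stack.

The *results* of entry $s$ are $\rho_s^0=(\xi_s,\theta_s)$ and, for $u\ge1$, $\rho_s^u=(\gamma_s^u,\beta_s^u)$. They range over finite sets. The addresses, payloads and results of an entry do not change when the journal grows.

**The journal rule.** Apply the first case that holds.

1. If the journal does not end in LOOK, append LOOK.
2. If $H_N<0$, append UP.
3. If $\mathrm{Bad}>0$, append DOWN.
4. If the state among $\gamma_N^1,\dots,\gamma_N^k$ is halting, give its verdict.
5. Otherwise, let $\theta$ be the instruction that reads $\gamma_N^1,\dots,\gamma_N^k$. Append UP if $\theta_N=\theta$, and $\mathrm{VOTE}_\theta$ if not.

**Lemma A.1.** On every journal, a verdict given by the rule is correct. If $\mathcal T$ halts in $T$ steps, there is a function $\Phi\ge0$ on journals with the following properties. It is at most $4T+1$ on the empty journal, any letter raises it by at most $3$, and a letter appended by the rule lowers it by $1$.

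*Proof.* In cases 4 and 5, the stack has no failures, so it is $\theta_1^*,\dots,\theta^*_{H_N}$. Since the last entry is LOOK, the $\gamma_N^u$ are the symbols scanned after $H_N$ steps, and $\theta_N$ is the leader of row $H_N+1$. So verdicts are correct, and in case 5 we have $H_N<T$ and $\theta=\theta^*_{H_N+1}$.

Let $g$ be the length of the longest common prefix of the stack and the run. For $t\le T$, let $\nu_t$ be the least number of further votes that would make $\theta_t^*$ the leader of row $t$. Initially $\nu_t\le1$. Set
$$\Phi=2\Bigl(|H_N|+T-2g+\sum_{t=1}^T\nu_t\Bigr)+[\text{the journal does not end in LOOK}].$$
This is nonnegative because $g\le\min(|H_N|,T)$. UP and DOWN change $|H_N|-2g$ by one and leave all $\nu_t$ unchanged. A vote changes at most one $\nu_t$, by at most one, and leaves the stack unchanged. So any letter raises $\Phi$ by at most $3$.

Case 1 lowers $\Phi$ by one. Cases 2, 3 and 5 lower the expression in parentheses by one and raise the last term by one. ∎

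### A.3 Replaying the Journal

We now give a meaning to every well-formed trace.

**State.** The state contains a journal of length $N$, initially empty. For each stage $u$, it also contains:

- two integer cursors, a *reader* $P_u$ and a *worker* $X_u$, both initially $1$;
- integer *multiplicities* $\mu_u(s)$ and vector-valued *memory cells* $B_u(y)$, all initially zero;
- a set of *recorded* entries, initially empty.

There are $m=2k+3$ heads. The journal head has *target* $N+1$. The reader and worker heads of stage $u$ have targets $\max(1,P_u)$ and $\max(1,X_u)$. A round is *aligned* if all its signposts are at their targets, computed from the state before its command.

An entry $s\ge1$ is *available* to stage $0$ if $s\le N$. It is available to a stage $u\ge1$ if entries $1,\dots,s$ are recorded in stage $0$.

**Commands.** The command of a round is the token that fills more than half of its $R$ command slots, or WAIT if there is none. It acts as follows.

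- WAIT, YES and NO do nothing.
- For each cursor there are two commands that move it by $\pm1$. They always take effect.
- $\mathrm{APPEND}_\lambda$ appends $\lambda$ to the journal if the round is aligned, and appends LOOK otherwise.
- $\mathrm{ADD}_u$ and $\mathrm{SUB}_u$ take effect only if the round is aligned, $s=P_u$ is available to stage $u$, and $X_u=A_s^u$. Then $\mathrm{ADD}_u$ adds $1$ to $\mu_u(s)$ and $p_s^u$ to $B_u(X_u)$, while $\mathrm{SUB}_u$ subtracts them.
- If $\mathrm{ADD}_u$ takes effect at $s$, and $\mu_u$ was the indicator of $\{1,\dots,s-1\}$ just before, then $s$ becomes recorded in stage $u$. It stays recorded forever.

The targets depend on the commands alone, because even a misaligned APPEND increases $N$. So the definition of alignment is not circular.

**Lemma A.2.** Whenever a command records entry $s$ in stage $u$, we have $B_u(X_u)=Z_s^u$ just after it.

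*Proof.* Addresses and payloads never change, so every command preserves the identity
$$B_u(y)=\sum_{s'}\mu_u(s')\,[A_{s'}^u=y]\,p_{s'}^u .$$
Just after the recording, $\mu_u$ is the indicator of $\{1,\dots,s\}$ and $X_u=A_s^u$. ∎

**The prescribed command.** An entry is *done* in stage $u$ if it is recorded and has multiplicity $1$. Let $G_u\ge0$ be the largest number such that entries $1,\dots,G_u$ are done. Let $M_u$ be the last entry of nonzero multiplicity, or $0$ if there is none. Then $G_u\le M_u\le N$. Stage $u$ is *finished* if $G_u=N$.

If all stages are finished, the prescribed command is the APPEND or the verdict given by the journal rule. Otherwise, let $u$ be the least unfinished stage and put
$$s^*=\max(M_u,G_u+1)\le N.$$
Entry $s^*$ is available, since stage $0$ is finished if $u\ge1$. The prescribed command is then the first that applies:

1. If $P_u\ne s^*$, move $P_u$ toward $s^*$.
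2. If $X_u\ne A^u_{s^*}$, move $X_u$ toward $A^u_{s^*}$.
3. If $\mu_u(s^*)>0$, issue $\mathrm{SUB}_u$. Otherwise, issue $\mathrm{ADD}_u$.

Thus a stage clears multiplicities from the right until only its done prefix remains, and then extends that prefix.

**The program.** In each signpost slot, the program moves the head one step toward its target, or keeps it there. In all command slots of an aligned round, it predicts the prescribed command. In those of any other round, it predicts WAIT.

A verdict is predicted only when the journal rule gives it. So Lemma A.1 proves **part 1** of Theorem 3.4.

**Lemma A.3.** Suppose that $\mathcal T$ halts in $T$ steps. There is a function $\Psi\ge0$ on states, initially $O(T)$, that rises by at most $C_0=28k+31$ in any round. It falls by at least one in an aligned round whose command is the prescribed one and is not a verdict.

*Proof.* Fix a stage and drop the index $u$. One error can lower $G$ by an unbounded amount, but only if the reader has first traveled back that far. We therefore measure progress by
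$$a=\min(G,P-1)\qquad\text{and}\qquad b=\max(M,P).$$
Neither changes under ADD or SUB, since these affect only entry $P$.

Let $\omega=0$ if $P\le G$. If $P>G$, let $\omega=1$ when $\mu(P)=0$ and $\omega=2$ otherwise. Let $\hat A$ be the address of the journal entry nearest to $P$, or $1$ if $N=0$. Define
$$K=(N-a)+(b-a)+(b-P),\qquad E=\sum_s\max(|\mu(s)|-1,\,0),$$
$$\Psi_u=5K+\omega+E+|X-\hat A| .$$
All terms are nonnegative, and initially $\Psi_u=6$.

*Arbitrary commands.* A move of $P$ raises $K$ by at most $3$. By (1), it raises $\omega+|X-\hat A|$ by at most $4$. So it raises $\Psi_u$ by at most $19$. A move of $X$ raises $\Psi_u$ by at most $1$, and ADD or SUB by at most $3$. By (1), APPEND raises it by at most $5+2=7$. Commands of other stages do not affect it.

*Prescribed moves of $P$.* There are three cases.

- If $P<M$, the reader moves right. Then $b$ is unchanged, $a$ does not fall, and $b-P$ falls by one.
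- If $M\le P<s^*$, then $P=M=G$ and the reader moves right. Each of $a$, $b$ and $P$ rises by one.
- If $P>s^*$, then $P-1\ge M$ and $P-2\ge G$. The reader moves left, $a=G$ is unchanged, and $b=P$ falls by one.

In each case $K$ falls by at least one, so $\Psi_u$ falls by at least $5-4=1$.

*Other prescribed commands of this stage.* Here $P=s^*>G$. A move of $X$ lowers $|X-\hat A|$ by one. A prescribed ADD or SUB takes effect, and leaves $K$ and $|X-\hat A|$ unchanged.

- If $|\mu(P)|\ge2$, it lowers $E$ by one, and $\omega=2$ cannot rise.
- If $|\mu(P)|=1$, it lowers $\omega$ from $2$ to $1$.
- If $\mu(P)=0$, then $M=G=P-1$. The command records entry $P$ and lowers $\omega$ from $1$ to $0$.

In the last two cases, $E$ is unchanged.

*Combining the stages.* Put
$$\Psi=\sum_{u=0}^k\Psi_u+(7k+8)\,\Phi .$$
By Lemma A.1, a prescribed APPEND in an aligned round changes $\Psi$ by at most $7(k+1)-(7k+8)=-1$. Any APPEND raises it by at most $7(k+1)+3(7k+8)=C_0$. All other commands leave $\Phi$ unchanged. ∎

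### A.4 Number of Emitted Tokens

Between rounds, let $D\in\mathbb N^m$ list the distances of the heads from their targets, and let $|D|$ be their sum. Initially $|D|=m(n-1)$. A correct signpost changes its distance $x$ to $\max(x-1,0)$, and a wrong one changes it to at most $x+\Delta$. A command moves at most one target, by at most one.

**Proof of part 2.** Consider the nonnegative quantity $2\Psi+|D|$, which is initially $O(T+n)$. Take an error-free round in which no verdict is predicted.

- If the round is not aligned, then $|D|$ falls by at least one and the command is WAIT.
- If it is aligned, then $\Psi$ falls by at least one and $|D|$ rises by at most one.

Either way, $2\Psi+|D|$ falls by at least one. At most $e$ rounds contain an error, and each raises it by at most $2C_0+m\Delta+1$. So there are $O(T+n+e)$ rounds, with a constant independent of $R$. ∎

**Proof of part 3.** By part 2, we may assume $\varepsilon>0$. Near the threshold, aligned rounds are rare. We therefore replace $|D|$ by an expected waiting time for alignment.

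Consider the Markov chain on $\mathbb N^m$ whose coordinates independently move from $x$ to $x+\Delta$ with probability $\varepsilon$, and to $\max(x-1,0)$ otherwise. Each coordinate is irreducible and aperiodic, with drift $\varepsilon\Delta-(1-\varepsilon)<0$ away from zero. It is positive recurrent by Foster's criterion. The product chain is then irreducible and has a stationary distribution, so it is positive recurrent too.

Let $V(D)<\infty$ be the expected first time $t\ge1$ at which the chain started at $D$ is at $0$. Let $\mathbf 1_j$ be the $j$-th unit vector, and put
$$V^\circ(D)=[D\ne0]\,V(D),\qquad C_1=\max_jV(\mathbf 1_j).$$
Running two copies of the chain with the same marks preserves their coordinatewise order and does not increase their differences. So $V$ and $V^\circ$ are monotone. Moreover, when a copy started at $D$ is at $0$, a copy started at $D+\mathbf 1_j$ is at $0$ or $\mathbf 1_j$. Hence
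$$V(D+\mathbf 1_j)\le V^\circ(D)+C_1,\tag{2}$$
and consequently $V(D)\le C_1(1+|D|)$.

Let $W=C_1\Psi+V(D)$ until a verdict is predicted, and $W=0$ afterwards. Condition on the history before a round, with no verdict so far. Let $\tilde D$ be the distances just after the round's signposts. They are bounded by one step of the chain from $D$ under the same marks, so
$$\mathbb E\,V^\circ(\tilde D)\le V(D)-1.\tag{3}$$

Call the round *forged* if at least half of its command slots are marked. Since $\varepsilon<1/2$, Hoeffding's inequality bounds the probability of this by $\eta=\exp(-2R(1/2-\varepsilon)^2)$. Let $W'$ be the value of $W$ after the round. We claim that
$$W'\le C_1\Psi+V^\circ(\tilde D)+[\text{forged}]\;C_1(C_0+1).\tag{4}$$
This is trivial if a verdict is predicted. Otherwise there are three cases.

- If the round is forged, use Lemma A.3 and (2).
- If it is not forged and $\tilde D\ne0$, its command is WAIT, and (4) is an equality.
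- If it is not forged and $\tilde D=0$, then $\Psi$ falls by at least one and the new value of $V$ is at most $C_1$.

Neither $C_0$ nor $C_1$ depends on $R$. Choose $R$ so large that $\eta\,C_1(C_0+1)\le1/2$. Then (3) and (4) give $\mathbb EW'\le W-1/2$. Since $W\ge0$, summing over rounds bounds the expected number of rounds by twice the initial value of $W$, which is $O(T+n)$. Each round has $m+R$ tokens. ∎

### A.5 Implementation in C\*-RASP

It remains to compute the predictions of Section A.3 by a finite list of operations.

**Signals.** The types of the last $m+R+2$ tokens (input letter, signpost or command) determine the current slot, and whether it lies in round 1. So local counts recognize the slots. Call the last signpost of round $i$ *checkpoint $i$*. The state at checkpoint $i$ is the state after $i-1$ commands.

A *signal* is an integer sequence $f(i)$ that some operation computes at checkpoint $i$ of every well-formed trace. It is *bounded* if its values lie in a finite set independent of the input and the trace. Signals are closed under sums, differences, comparisons and conditionals. If $f$ is bounded, then $f(i-1)$ and $\sum_{j\le i}f(j)$ are signals: use one local or global count for each value of $f$.

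The command of round $i-1$ is a bounded signal, by local counts. For each head $h$, so is the displacement $h(i)-h(i-1)$. Indeed, both signposts lie at known offsets from the checkpoint, with $c_n$ serving as $h(0)$. Their indices differ by $d$ exactly when some token has index equal to both $h(i)$ and $h(i-1)+d$, and a match count tests this. Summing the displacements and adding the number $n$ of input letters shows that $h(i)$ is a signal.

**Tables.** A *table owned by head $h$* is a family
$$F_i(s)=\sum_{2\le j\le i}f(j)\,[h(j-1)=s],$$
where $f$ is a bounded signal. The effect of a command is thus entered at the next checkpoint, under the signpost of the command's own round.

**Lemma A.4.** Let $F$ be a table owned by $h$, and let $h'$ be any head.

1. For each constant $d$, the entries $F_i(h'(i)+d)$ and $F_{i-1}(h'(i)+d)$ are signals.
2. Let $\psi$ be a function of several integers that is determined by finitely many linear comparisons, with $\psi(0,\dots,0)=0$. Applying $\psi$ entrywise to tables owned by $h$ gives a table owned by $h$.
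3. The total $\sum_sF_i(s)$ is a signal. If the entries of $F$ are bounded, so is the prefix sum $\sum_{s\le h'(i)}F_i(s)$ a signal.

*Proof.* For 1, the entry of $F_i$ is a linear combination of match counts, one for each value of $f$. The entry of $F_{i-1}$ is obtained by subtracting $f(i)[h(i-1)=h'(i)+d]$.

For 2, the new family starts at zero, and between checkpoints $i-1$ and $i$ it changes only at $h(i-1)$. This index is within $\Delta$ of $h(i)$. By part 1 and a case distinction on the displacement, the change is a bounded signal.

For 3, the total is a running sum of $f$. The prefix sum starts at zero, and its increment at checkpoint $i$ is
$$f(i)\,[h(i-1)\le h'(i-1)]+\sum_{s\le h'(i)}F_i(s)-\sum_{s\le h'(i-1)}F_i(s).$$
The last two terms form a signed sum of at most $\Delta$ entries near $h'(i)$. So the increment is a bounded signal, and the prefix sum is its running sum. ∎

We now list the operations. Each step uses only earlier ones.

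**Step 1: Cursors and journal.** The values $N$, $P_u$ and $X_u$ are obtained from running sums of commands. So "round $i$ is aligned" is a signal. For $\lambda\ne\mathrm{LOOK}$, the indicator $[\lambda_s=\lambda]$ is a table owned by the journal head. Its increment is $1$ when the previous round was aligned and had command $\mathrm{APPEND}_\lambda$. An entry $s\le N$ is LOOK when all these tables vanish at $s$.

**Step 2: Replay.** Treat the stages $u=0,\dots,k$ in order. In an aligned round with $s=P_u\ge1$, the reader head is at $s$, so Lemma A.4 gives entries and prefix sums at $s$.

*(a) Address and payload.* For $u=0$, availability is the test $1\le s\le N$. The letter $\lambda_s$ and the prefix sum $H_s$ give $\xi_s$, $A_s^0$ and $p_s^0$.

For $u\ge1$, entry $s$ is available exactly when the number of entries up to $s$ recorded in stage $0$ equals $s$. The stored results of stage $0$ then give $\xi_s$, $\theta_s$ and the prefix sum $Y_s^u$. These give $A_s^u$ and $p_s^u$.

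In both cases we obtain bounded signals that say whether $\mathrm{ADD}_u$ or $\mathrm{SUB}_u$ would take effect, and with which payload.

*(b) Multiplicities and memory.* Delay these signals by one round and combine them with that round's command. This makes $\mu_u$ a table owned by the reader head, and each coordinate of $B_u$ a table owned by the worker head.

*(c) Results.* The function $\mu_u$ is the indicator of $\{1,\dots,s-1\}$ exactly when it has $s-1$ nonzero entries in total and $s-1$ entries equal to $1$ before $s$. Lemma A.4 provides this test.

If the test holds and $\mathrm{ADD}_u$ would take effect, then $B_u(X_u)+p_s^u=Z_s^u$ by Lemma A.2. From this we compute $\rho_s^u$ by finitely many comparisons. On the input tape we also need $\mathrm{init}_u(X_u)$. As in Kraus et al., it is the input letter directly preceding an occurrence of the worker's signpost, found by a match count, or blank if there is none.

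For each possible result, form the table, owned by the reader head, that counts recordings with that result. By Lemma A.4(2), the indicator of being recorded is a bounded table. So is any function of the recorded result, taken to be zero on unrecorded entries. Parts (a) and (b) of stage $u$ use none of the recordings of stage $u$, so no operation depends on itself.

**Step 3: The prescribed command.** Assume that the round is aligned. Being done and having nonzero multiplicity are bounded tables. A stage is finished exactly when its number of done entries is $N$. For the least unfinished stage, compare $P_u$ with $s^*$ as follows.

- If $P_u\le0$, or some entry after $P_u$ has nonzero multiplicity, then $P_u<s^*$.
- Otherwise, if $\mu_u(P_u)\ne0$, then $P_u=M_u$. Here $P_u<s^*$ if entries $1,\dots,P_u$ are done, and $P_u=s^*$ if not.
- Otherwise $P_u>M_u$. Here $P_u=s^*$ if entries $1,\dots,P_u-1$ are done, and $P_u>s^*$ if not.

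These tests use only entries, totals and prefix sums. When $P_u=s^*$, Step 2 supplies $A^u_{s^*}$ and $\mu_u(s^*)$.

If all stages are finished, then $H_N$ and $\mathrm{Bad}$ are obtained from totals of tables. The journal head is at $N+1$, so Lemma A.4(1) with $d=-1$ gives $\lambda_N$ and all $\rho_N^u$. This is all that the journal rule needs.

**Step 4: Output clauses.** In each command slot, a local count fetches the command chosen at the checkpoint.

For signposts, the targets and head positions are needed at the last token of the preceding round, or of the prompt. They are linear combinations of global counts: of input letters, of round ends classified by their command, and of checkpoints classified by displacement. So they are available there, and comparing them gives each head's direction. Slot $j$ fetches its direction by a local count. It applies it to the signpost $m+R$ places back, or $j$ places back in round 1. Targets are positive, so the program never asks for an index below $1$.

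A default clause predicts WAIT on all remaining prefixes. This completes the proof of Theorem 3.4. ∎
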